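# Sharp Approximation Thresholds for Counterfactual Scenarios in Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

An existential counterfactual scenario is a smallest modification of a planning problem after which some plan satisfies a given LTL$_f$ formula. For edits to action preconditions, Gigante, Leofante and Micheli (2025) propose a polynomial-space procedure. When plans may revisit states, however, one edit can be used many times, and the procedure pays for every use. We determine how close polynomial space can come to the true optimum in this setting. For conjunctions of qualitative PDDL3 constraints with $b$ precedence, $r$ response and $c$ at-most-once constraints, we achieve the ratio $\min\{b+1,\,r+1,\,2c+2\}$. For formulas $\Box\varphi$ with $t$ temporal operators in $\varphi$, the original procedure achieves the ratio $2^t$. Whenever these ratios exceed 1, improving them by any positive constant is NEXP-hard, so both are optimal unless PSPACE = NEXP. In particular, with the budget in binary, one invariant, one precedence and one response make the exact problem NEXP-complete.

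## 1 Introduction

A user who cannot obtain a desired behaviour from a planner needs to know what in the model stands in the way. Several lines of work answer by changing the model, including excuses for unsolvable tasks (Göbelbecker et al. 2010) and domain repair (Lin and Bercher 2021). Pozanco, Borrajo and Veloso (2026) survey the area.

Gigante, Leofante and Micheli (2025) describe the desired behaviour by an LTL$_f$ formula $\psi$. Their *existential counterfactual scenario* is a closest planning problem that has a plan satisfying $\psi$. In the variant studied here, an edit adds one state to, or removes one state from, the precondition of one action. Their Theorem 5 states that the associated decision problem is PSPACE-complete, like planning itself.

The procedure behind that theorem counts how often a plan *uses* an edit. For a plan without loops, this equals the number of edits it needs, and the authors assume that plans have no loops without loss of generality. A temporal formula can make loops necessary, though, and the procedure searches over all plans. This leaves open how good a scenario can be found with the resources of a planner.

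**Contributions.** We answer this question for plans that may revisit states and for two classes of formulas.

The first class consists of conjunctions of the qualitative trajectory constraints of PDDL3 (Gerevini et al. 2009). We give a polynomial-space algorithm with ratio
$$\rho(b,r,c)=\min\{b+1,\;r+1,\;2c+2\},$$
where $b$, $r$ and $c$ count the precedence, response and at-most-once constraints. The number of constraints is part of the input. The algorithm is exact if either precedences or responses are absent. Without at-most-once constraints it is within a factor 2, however long the specification is.

The second class consists of formulas $\Box\varphi$ with $t$ temporal operators in $\varphi$. Here the procedure of Gigante et al. has ratio $2^t$.

For every choice of parameters giving a ratio above 1, we prove that any smaller constant ratio is NEXP-hard. Polynomial space therefore cannot do better unless PSPACE = NEXP, and exponential time cannot unless EXP = NEXP.

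**Related work.** Paying once for a reusable edge is the subject of network design. Feldman and Ruhl (2006) solve Directed Steiner Network for a fixed number of demands, and Feldmann and Marx (2023) explain this by bounding the cutwidth of minimal solutions. Amarilli, Groz and Wein (2025) use the same strategy for walks with few distinct edges under a modular length constraint. Our algorithm follows this strategy too, but needs a width bound for paths confined to different regions. Kakimura et al. (2025) study such restrictions, including laminar ones, for a single pair of terminals.

Khodaverdian et al. (2016) prove that connecting $k$ demands, each in its own subgraph, is NP-hard to approximate within $k-\varepsilon$. Our Lemma 2 is a succinct version of their construction, with questions distributed as in Feige (1998). In their problem the subgraphs are given. In ours, a single plan can reorder and repeat its phases to escape its restrictions. The formula for $\rho$ measures how far a specification can prevent this.

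**Structure of the paper.** Section 2 gives examples and Section 3 recalls the background. Section 4 defines approximate scenarios, and Section 5 introduces the two classes of formulas. Section 6 proves the lower and upper bounds. Sections 7 and 8 discuss their scope and what remains open.

## 2 A motivating example

We first show that edits and uses of edits can be far apart.

**Example 1.** A patrol vehicle moves among a base, a hub and $d\ge1$ sites. The state is its position, and the action `go(v)` sets the position to `v`. Every site can be entered from the hub, and the base from every site. The bridge to the hub is closed, so `go(hub)` has precondition $\bot$. The vehicle starts and must finish at the base, and $\psi$ requires a visit to every site.

One edit suffices: allow `go(hub)` at the base. However, every arrival at a site either uses an edit or follows an arrival at the hub, which uses one. Counting uses therefore gives $d$. Excluding loops does not justify that answer, since no loop-free plan satisfies $\psi$ after any edits.

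In this example all trips may use the same roads. The difficulty arises when they may not.

**Example 2.** Suppose the vehicle may enter a restricted zone only after collecting a permit at an office. It must also be cleaned at that office at some point after every visit to a contaminated zone. Its first trip to the office then avoids restricted zones, and its last trip home avoids contaminated ones. Neither trip can simply copy the other's route, yet the two should share as many reopened roads as possible. We will show that coordinating two such trips is NEXP-hard.

## 3 Preliminaries

A **planning problem** $P=\langle F,A,I,G\rangle$ has Boolean fluents $F$, actions $A$, an initial state $I$ and a goal $G$. States are assignments to $F$, and *state formulas* are propositional formulas over $F$. The goal and the action preconditions are state formulas. The effects of an action $a$ assign constants to some fluents. We write $a(s)$ for the result of applying them to $s$, whether or not $s$ satisfies the precondition.

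A **plan** is a sequence of successively applicable actions leading from $I$ to a state satisfying $G$. *Throughout, plans may revisit states.* A plan satisfies an LTL$_f$ formula (De Giacomo and Vardi 2013) if its sequence of states does. The temporal operators are strong next $\bigcirc$, weak next, $\mathcal U$, $\Diamond$ and $\Box$.

Walks in directed graphs may repeat vertices and edges. The *interior* of a walk consists of all its positions except the first and the last.

We use Savitch's theorem (1970) and the following characterisation of NEXP.

**Proposition 1** (Feige and Lovász 1992). *Let $L\in\mathrm{NEXP}$. Given a word $\omega$ and $\delta>0$, one can construct, in time polynomial in $|\omega|+\log(1/\delta)$, circuits $q_0,q_1:\{0,1\}^\ell\to\{0,1\}^\ell$ and $V:\{0,1\}^{3\ell}\to\{0,1\}$ with the following property. For functions $f_0,f_1:\{0,1\}^\ell\to\{0,1\}^\ell$, consider the fraction of strings $\sigma\in\{0,1\}^\ell$ such that*
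$$V\bigl(\sigma,f_0(q_0(\sigma)),f_1(q_1(\sigma))\bigr)=1.$$
*If $\omega\in L$, this fraction is 1 for some $f_0,f_1$. Otherwise it is at most $\delta$ for all $f_0,f_1$.*

## 4 Approximate Counterfactual Scenarios

We keep the cost measure of Gigante et al.

**Definition 1** (Optimal cost). An **edit** adds one state to, or removes one state from, the models of one action's precondition. We write $\mathrm{opt}(P,\psi)$ for the least number of edits after which some plan satisfies $\psi$, and set it to $\infty$ if no edits achieve this.

Their decision problem $\mathrm{CSEP}_\exists(C_{act})$ asks whether $\mathrm{opt}(P,\psi)\le K$. We take $K$ to be written in binary.

**Definition 2** (Approximation). An algorithm has **ratio** $\lambda$ if it returns a value between $\mathrm{opt}$ and $\lambda\cdot\mathrm{opt}$. Ratio $\lambda$ is **NEXP-hard** if every $L\in\mathrm{NEXP}$ has a polynomial-time map $\omega\mapsto(P,\psi,M)$, with $M\ge1$ in binary, such that $\mathrm{opt}\le M$ when $\omega\in L$ and $\mathrm{opt}>\lambda M$ otherwise.

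An algorithm achieving an NEXP-hard ratio can thus be used to decide every language in NEXP.

**Definition 3** (State graph). The graph $D$ has the states as vertices and an edge $(s,a(s))$ for every state $s$ and action $a$. An edge $(s,s')$ is **locked** if no action applicable in $s$ leads to $s'$. A walk is **good** if it leads from $I$ to a goal state and satisfies $\psi$. Its **weight** is the number of distinct locked edges it uses.

**Lemma 1.** *$\mathrm{opt}(P,\psi)$ is the least weight of a good walk.*

*Proof.* A good walk becomes a plan once we enable, for each of its locked edges $(s,s')$, an action leading from $s$ to $s'$. Conversely, a plan of an edited problem that satisfies $\psi$ traces a good walk. If it crosses a locked edge by applying $a$ in $s$, then $s$ was added to the precondition of $a$. The pair $(s,a)$ determines the edge, so different locked edges need different edits. ∎

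We call a good walk of least weight *optimal*. The procedure of Gigante et al. adds a precondition-free copy of every action and charges one unit per application of a copy. In our terms it establishes the following.

**Proposition 2** (Gigante et al. 2025, proof of Theorem 5). *The least number of traversals of locked edges by a good walk, counted with repetitions, is computable in polynomial space.*

## 5 Concrete Classes of Specifications

Our first class collects the usual ways of constraining a plan. All Greek letters in the next definition denote arbitrary state formulas.

**Definition 4** (Trajectory specification). A **trajectory specification** is a conjunction of constraints of the following kinds.

| Kind | Formula | Meaning |
|---|---|---|
| local | $\chi$, $\ \Box\chi$, $\ \Box(\bigcirc\chi\to\chi')$, $\ \Diamond(\chi\wedge\neg{\bigcirc}\top)$ | a condition on the first state, every state, every step, or the last state |
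| sometime | $\Diamond\beta$ | some state satisfies $\beta$ |
| precedence | $\neg(\neg\beta\;\mathcal U\,(\alpha\wedge\neg\beta))$ | the first state satisfying $\alpha\vee\beta$, if any, satisfies $\beta$ |
| response | $\Box(\alpha\to\Diamond\beta)$ | the last state satisfying $\alpha\vee\beta$, if any, satisfies $\beta$ |
| at-most-once | $\neg\Diamond(\gamma\wedge\Diamond(\neg\gamma\wedge\Diamond\gamma))$ | the positions satisfying $\gamma$ form an interval, possibly empty |

Its **type** is $(b,r,c)$ if it has $b$ precedence, $r$ response and $c$ at-most-once constraints. The other kinds are not limited in number.

This covers all six qualitative operators of PDDL3. Its strict *sometime-before* is a precedence with $\beta\wedge\neg\alpha$ in place of $\beta$. The local constraints include the plausibility constraints of Gigante et al., and precedence and response patterns occur in their Examples 3 and 4. We call $\Box\chi$ an *invariant*.

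The second class allows arbitrary temporal reasoning but limits its amount.

**Definition 5** (Global specification). A **global specification of order $t$** is a formula $\Box\varphi$, where $\varphi$ has at most $t$ occurrences of temporal operators.

## 6 The Hardness of Approximating Counterfactuals

Table 1 summarises the results. We prove the lower bounds first and then match them.

| Specification | Best ratio | Lower bound | Upper bound |
|---|---|---|---|
| trajectory, $b=0$ or $r=0$ | exact | – | Theorem 4 |
| trajectory, $b,r\ge1$ and $c=0$ | $2$ | Theorem 1 | Theorem 4 |
| trajectory, type $(b,r,c)$ | $\min\{b+1,r+1,2c+2\}$ | Theorem 1 | Theorem 4 |
| global, order $t$ | $2^t$ | Theorem 2 | Theorem 3 |

*Table 1: Best ratios achievable in polynomial space, assuming PSPACE ≠ NEXP.*

**A graph with $k$ passes.** Both lower bounds use a graph in which $k$ walks can share all their costly edges if $\omega\in L$, and almost none otherwise.

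Fix $L\in\mathrm{NEXP}$, a word $\omega$, an integer $k\ge2$ and $0<\varepsilon\le1$. Apply Proposition 1 with $\delta=\varepsilon/k^2$. Put $t=\lceil\log_2k\rceil$ and $M=2^{\ell t}$. For $1\le i\le k$, let $e_1(i),\dots,e_t(i)$ be the bits of $i-1$.

A *seed* is a tuple $\sigma=(\sigma_1,\dots,\sigma_t)$ of $\ell$-bit strings, so there are $M$ seeds. A *transcript* for $\sigma$ is a tuple $\tau=(\tau_{j,0},\tau_{j,1})_{j\le t}$ with $V(\sigma_j,\tau_{j,0},\tau_{j,1})=1$ for all $j$. Define
$$Q_i(\sigma)=\bigl(q_{e_j(i)}(\sigma_j)\bigr)_{j\le t},\qquad \tau|_i=\bigl(\tau_{j,e_j(i)}\bigr)_{j\le t}.$$
We identify strings of $\ell t$ bits with numbers below $M$. The graph $\Gamma$ has three kinds of vertices:

- *gates* $g_0,\dots,g_k$;
- *private vertices* $(i,n,\eta)$, with owner $1\le i\le k$, counter $0\le n\le M^2$ and answer $\eta\in\{0,1\}^{\ell t}$;
- *shared vertices* $\mathrm{in}(\sigma,\tau)$ and $\mathrm{out}(\sigma,\tau)$, for every seed $\sigma$ and transcript $\tau$ for $\sigma$.

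For $n<M^2$, write $n=QM+\sigma$ with $0\le\sigma<M$. If $\sigma<M-1$, the only *successor* of $(i,n,\eta)$ is $(i,n+1,\eta)$. If $\sigma=M-1$, its successors are all vertices $(i,n+1,\eta')$. The edges of $\Gamma$ are:

1. $g_{i-1}\to(i,0,\eta)$ and $(i,M^2,\eta)\to g_i$, for all $i$ and $\eta$;
2. if $Q\ne Q_i(\sigma)$, an edge from $(i,n,\eta)$ to each of its successors;
3. if $Q=Q_i(\sigma)$, then for each transcript $\tau$ for $\sigma$ with $\tau|_i=\eta$, an edge $(i,n,\eta)\to\mathrm{in}(\sigma,\tau)$ and an edge from $\mathrm{out}(\sigma,\tau)$ to each successor of $(i,n,\eta)$;
4. the *toll edges* $\mathrm{in}(\sigma,\tau)\to\mathrm{out}(\sigma,\tau)$.

An *$i$-pass* is a walk from $g_{i-1}$ to $g_i$ whose interior vertices are all shared or owned by $i$.

**Lemma 2.** *If $\omega\in L$, one can choose an $i$-pass for every $i$ so that together they use $M$ distinct toll edges. If $\omega\notin L$, every such choice uses more than $(k-\varepsilon)M$.*

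*Proof.* In rule 3, the values $i,\sigma,\tau$ determine $n$ and $\eta$. Hence an $i$-pass that leaves $(i,n,\eta)$ through a toll edge returns at a successor of $(i,n,\eta)$. It therefore runs through the counter values in order, and its answer changes only when $Q$ does.

An $i$-pass is thus described by a function $\eta_i(Q)$ and, for each seed $\sigma$, a transcript $\tau^i(\sigma)$ with
$$\tau^i(\sigma)|_i=\eta_i(Q_i(\sigma)).$$
Its toll edges are those indexed by $(\sigma,\tau^i(\sigma))$. Conversely, any such data give an $i$-pass.

If $\omega\in L$, take $f_0,f_1$ from Proposition 1. Let $\eta_i$ apply $f_{e_j(i)}$ to the $j$-th component of its argument. Then all passes can use the transcript $\tau_{j,e}=f_e(q_e(\sigma_j))$, so one toll edge per seed suffices.

Suppose $\omega\notin L$, and let $i\ne i'$. These differ in some bit, say $e_j(i)=0$ and $e_j(i')=1$. Fix all components of the seed except $\sigma_j$. The $j$-th component of $\eta_i(Q_i(\sigma))$ is then a function of $q_0(\sigma_j)$, and that of $\eta_{i'}(Q_{i'}(\sigma))$ is a function of $q_1(\sigma_j)$. Whenever $\tau^i(\sigma)=\tau^{i'}(\sigma)$, the circuit $V$ accepts these two values. This equality therefore holds for at most $\delta M$ seeds in total.

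A list of $k$ objects with $p$ equal pairs has at least $k-p$ distinct members. Summing over seeds gives at least $\bigl(k-\delta\binom k2\bigr)M>(k-\varepsilon)M$ distinct toll edges. ∎

**From the graph to a planning problem.** Two points need care. An edit can enable any action anywhere, so preconditions alone cannot keep a plan inside $\Gamma$. Moreover, different passes must cross a toll edge in exactly the same state, or they cannot share an edit.

Name the vertices of $\Gamma$ by bit strings of a common length. Names have fields for the kind of vertex, the gate index and the bits $e_j(i)$ of the owner. One bit tells whether the vertex is an in-vertex. We can build a circuit recognising the edges of $\Gamma$ in time polynomial in $|\omega|+\log(k/\varepsilon)$.

The fluents of the problem $P_\Gamma$ are two registers $x,y$ for names, a register $z$ with one bit per node of this circuit, and four *modes* $\mu_0,\dots,\mu_3$. The actions are:

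- for each bit of $y$ or $z$ and each truth value, an action that writes that value and sets $\mu_0:=\top$;
- for each bit of $x$ and each truth value, an action that writes that value and sets $\mu_2:=\top$;
- for each $j$ modulo 4, an action $\mathrm{next}_j$ with effects $\mu_j:=\bot$ and $\mu_{j+1}:=\top$.

The precondition of $\mathrm{next}_1$ says that $x$ is not an in-vertex. All other preconditions are $\top$. Initially $\mu_0$ holds, $x=g_0$, and the remaining fluents are false. The goal is $\mu_0\wedge x=g_k$.

Let $\chi$ be the polynomial-size state formula saying that:

- exactly one mode is true;
- in mode 1, $z$ is the computation of the circuit on $(x,y)$, and it accepts;
- in mode 3, $x=y$.

The *current vertex* of a state is $y$ in mode 2, and $x$ otherwise.

**Lemma 3.** *Every walk from $I$ to a goal state in the state graph of $P_\Gamma$ that satisfies $\Box\chi$ traces a walk of $\Gamma$ from $g_0$ to $g_k$: list its current vertices and merge consecutive repetitions. Its weight is the number of distinct toll edges traced. Every walk of $\Gamma$ from $g_0$ to $g_k$ arises in this way.*

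*Proof.* A write outside its own mode would make two modes true. The same holds for $\mathrm{next}_j$ outside modes $j$ and $j+1$, and in mode $j+1$ this action changes nothing. So the modes advance cyclically, regardless of preconditions.

One cycle chooses $y$ and $z$, checks that $(x,y)$ is an edge, rewrites $x$, and checks that $x=y$. It thus follows one edge of $\Gamma$, and it can follow any edge leaving $x$.

Steps that change nothing are not locked, since $\mathrm{next}_{j-1}$ or, in mode 2, a write can perform them. The locked steps are therefore exactly those from mode 1 to mode 2 in which $(x,y)$ is a toll edge. In mode 1 the pair $(x,y)$ determines $z$, and hence the whole state. So these locked edges correspond one-to-one to toll edges. ∎

It remains to force the plan to make all $k$ passes.

**Theorem 1.** *Fix $b,r\ge1$, $c\ge0$ and $0<\varepsilon\le1$. For trajectory specifications of type $(b,r,c)$, ratio $\rho(b,r,c)-\varepsilon$ is **NEXP-hard**. This holds even if the only further constraint is one invariant, the goal is a conjunction of literals, and the only nontrivial precondition is a single literal.*

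*Proof.* Use $P_\Gamma$ with $k=\rho(b,r,c)$. Give $g_i$ rank $2i$, and give the vertices owned by $i$ rank $2i-1$. Shared vertices have no rank and falsify all conditions on ranks. Such conditions, applied to the current vertex, are state formulas of polynomial size.

Let $\psi$ consist of $\Box\chi$ and the following constraints for each $0<i<k$:

- the precedence with $\alpha=(\text{rank}>2i)$ and $\beta=(\text{rank}=2i)$;
- the response with $\alpha=(\text{rank}<2i)$ and $\beta=(\text{rank}=2i)$;
- if $i$ is even, the at-most-once constraint with $\gamma=(\text{rank}=2i)$.

There are $k-1\le b$ precedences, $k-1\le r$ responses and $\lfloor(k-1)/2\rfloor\le c$ at-most-once constraints. We add trivially true constraints to reach type $(b,r,c)$. Repeating a vertex consecutively does not affect these three kinds of constraint, so we may evaluate them on the traced walk.

A concatenation of passes $1,\dots,k$ has nondecreasing ranks and visits each gate once, so it satisfies the constraints.

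Conversely, take a walk from $g_0$ to $g_k$ that satisfies them. By the precedences it visits every gate. Let $f_i$ and $l_i$ be the positions of its first and last visits to $g_i$. Ranked vertices before $f_i$ have rank below $2i$, and ranked vertices after $l_i$ have rank above $2i$. Also, $f_i=l_i$ for even $i$. These facts hold for $i=0$ and $i=k$ as well, since no edge enters $g_0$ or leaves $g_k$.

It follows that $f_{i-1}<f_i$ and $l_{i-1}<l_i$ for $1\le i\le k$. One of $i-1$ and $i$ is even, so $l_{i-1}<f_i$. Every ranked vertex strictly between these two positions has rank $2i-1$. The walk therefore contains an $i$-pass for each $i$.

By Lemmas 1–3, $\mathrm{opt}\le M$ if $\omega\in L$, and $\mathrm{opt}>(k-\varepsilon)M$ otherwise. ∎

A global specification can force exponentially many passes, because each until operator can carry one bit across a toll edge.

**Theorem 2.** *Fix $t\ge1$ and $0<\varepsilon\le1$. For global specifications of order $t$, ratio $2^t-\varepsilon$ is **NEXP-hard**. If the order is unrestricted, then ratio $2^{N^\kappa}$ is NEXP-hard for some constant $\kappa>0$, where $N$ is the input size.*

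*Proof.* Use $P_\Gamma$ with $k=2^t$. Let *leave* say that the mode is 1 and $y$ is an in-vertex. Let *back* say that the mode is 1 and $x$ is an out-vertex. Write $x_j$ and $y_j$ for the $j$-th owner bit in the two registers, and set
$$\psi=\Box\Bigl(\chi\wedge\Bigl(\mathit{leave}\to\bigwedge_{j=1}^t\bigl(x_j\leftrightarrow(\neg \mathit{back}\;\mathcal U\,(\mathit{back}\wedge y_j))\bigr)\Bigr)\Bigr).$$

In a *leave* state, $x$ is the private vertex preceding a toll edge. In the next *back* state, $y$ is the private vertex following that edge. The formula says that these two vertices have the same owner. The walks from $g_0$ to $g_k$ with this property are exactly the concatenations of passes $1,\dots,k$, so Lemmas 1–3 give the first claim.

The construction takes time polynomial in $|\omega|+t$. For the second claim, fix an NEXP-complete language and take $t=|\omega|+2$ and $\varepsilon=1$. The gap is $2^t-1$, while $N$ is polynomial in $t$. ∎

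We now turn to upper bounds. For global specifications, the existing procedure is already optimal.

**Theorem 3.** *The polynomial-space procedure of Proposition 2 has **ratio $2^t$** on global specifications of order $t$, and on all formulas with at most $t$ temporal operators.*

*Proof.* If there is no good walk, the procedure returns $\infty$. Otherwise take a shortest optimal walk $s_0,\dots,s_n$. Let $\varphi$ be the formula with $t$ operators, so that $\psi$ is $\Box\varphi$ or $\varphi$.

Attach to each position one bit per temporal operator of $\varphi$. For a next operator, record whether its argument holds there. For any other operator, record whether the subformula it heads holds there. By the one-step expansion laws of LTL$_f$, the state $s_{i-1}$ and the bits at position $i$ determine the truth of all subformulas of $\varphi$ at position $i-1$.

Suppose positions $1\le i<j$ have the same state and the same bits. Delete positions $i,\dots,j-1$. The result is a shorter walk with the same endpoints and no new edges. By backward induction, every subformula of $\varphi$ keeps its truth value at every remaining position. The new walk is therefore optimal, a contradiction.

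So each state is entered at most $2^t$ times, and the walk traverses locked edges at most $2^t\cdot\mathrm{opt}$ times. By Lemma 1, no good walk traverses them fewer than $\mathrm{opt}$ times. ∎

**Routing through nested regions.** Example 1 has type $(0,0,0)$, so trajectory specifications need a different algorithm. A polynomial-space machine cannot remember all the edges it has paid for. We show that the walk can be rearranged so that only a few vertices need to be remembered at a time.

A *path decomposition* of a graph is a sequence of vertex sets, called bags. Every vertex must lie in a nonempty interval of bags, and the two ends of every edge must share a bag. A family of sets is *laminar* if any two members are disjoint or nested.

**Lemma 4.** *Let $Z_1,\dots,Z_m$ be a laminar family of vertex sets of a digraph. Suppose that for each $j$ there is a walk from $s_j$ to $s'_j$ inside $Z_j$. Then these walks can be chosen so that their union has a path decomposition with bags of size at most $m(m+1)+1$.*

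*Proof.* Number the sets by nondecreasing size. For $i<j$, the set $Z_i$ is then contained in $Z_j$ or disjoint from it. We choose the paths one at a time. After $j$ steps, we maintain a linear order of their union in which at most $j(j+1)$ edges cross any cut between a prefix and the rest, in either direction.

Let $U$ be the union of the first $j-1$ paths. Give the edges of $U$ length 0 and all other edges length 1. The *level* of a vertex is its distance from $s_j$ inside $Z_j$. It is $\infty$ for unreachable vertices and for vertices outside $Z_j$. As the $j$-th path, take a shortest path from $s_j$ to $s'_j$ inside $Z_j$.

Along the new path the level never decreases, and it increases on every edge outside $U$. Along an old path the level never increases, because the path either lies in $Z_j$ and has length 0, or lies entirely outside $Z_j$. So all $j$ paths are monotone in level.

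Extend the old order arbitrarily to the new vertices. Then sort by level, breaking ties by that order. Consider the cut after a vertex of level $\lambda$. Two kinds of edges cross it.

- Edges whose ends have equal levels. They lie in level $\lambda$, belong to $U$, and all cross one cut of the old order. There are at most $(j-1)j$ of them.
- Edges joining levels $\lambda_1<\lambda_2$ with $\lambda_1\le\lambda\le\lambda_2$. A monotone path has at most two, so there are at most $2j$.

The total is at most $j(j+1)$, as required.

Finally, associate with each vertex $v$ the bag consisting of $v$ and all earlier vertices adjacent to $v$ or to a later vertex. These bags form a path decomposition. Each earlier vertex in the bag contributes a different edge to the cut just before $v$, which gives the size bound. ∎

Fix a trajectory specification of type $(b,r,c)$ with $d$ non-local constraints, and write $\rho=\rho(b,r,c)$. We handle the local constraints first. We test the initial conditions, conjoin the final conditions to $G$, and delete from $D$ the states and edges that violate the others. If $I$ fails a test or is deleted, then $\mathrm{opt}=\infty$. From now on, only the non-local constraints matter.

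A position of a walk is *opening* if it is the first one satisfying the $\beta$ of some precedence. It is *closing* if it is the last one satisfying the $\beta$ of some response. We cut walks into *sections*, which are consecutive subwalks, each with at least one edge, overlapping in their endpoints. A section is *monotone* if its interior has no opening position or has no closing position. The next lemma is the source of the value $\rho$.

**Lemma 5.** *If $\mathrm{opt}<\infty$, some optimal walk can be cut into monotone sections so that each edge of $D$ occurs in at most $\rho$ sections.*

*Proof.* Take an optimal walk. Cutting it at its opening positions gives at most $b+1$ monotone sections. Cutting it at its closing positions gives at most $r+1$. It remains to obtain the bound $2c+2$, for which we make the walk longer.

The *profile* of a state is the vector of truth values of the $c$ at-most-once formulas. A *run* is a maximal subwalk of constant profile. Between two successive runs with the same profile, some $\gamma$ changes its value and changes it back. The whole interval on which $\gamma$ holds then lies between these runs. Hence each profile has at most $c+1$ runs. An edge joining different profiles is traversed only once, since no $\gamma$ can switch twice in the same direction.

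Consider the graph formed by the states and edges of one run. The run visits each strongly connected component of this graph during a single subwalk $X$. If $X$ has an edge, choose a walk $Y$ inside the component from the end of $X$ back to its start, and replace $X$ by $XYX$. Do this for all components of all runs.

Every state of $Y$ occurs in $X$. The replacement therefore preserves the order in which states first appear, and with it all sometime and precedence constraints. It preserves the order in which states last appear, and with it all responses. It also preserves the sequence of run profiles and the set of edges. The new walk is thus good and optimal.

Cut each $XYX$ into the sections $X$ and $YX$, and make each remaining step a section by itself. Every state in the interior of the first $X$ occurs again later, so no position there is closing. Every state in the interior of $YX$ has occurred earlier, so no position there is opening. All sections are therefore monotone.

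Within one run, an edge inside a component occurs in at most two sections, and an edge between components occurs in one. An edge whose ends have equal profiles occurs in at most $c+1$ runs. This gives the bound $2c+2$. ∎

**Skeletons and witnesses.** A *skeleton* is a sequence $u_0,Z_1,u_1,\dots,Z_m,u_m$ with $m\le2d+1$. The $u_i$ are vertices of $D$, with $u_0=I$ and $u_m\models G$. Each $Z_i$ is a set of states, described by a conjunction of state formulas of the specification and their negations. The skeleton is *safe* if every sequence of states in $u_0Z_1^*u_1\cdots Z_m^*u_m$ satisfies the non-local constraints. Safety is decidable in polynomial space, since a violating sequence can be guessed state by state, with a constant-size monitor for each constraint.

A *witness* for a skeleton consists of:

- a digraph $H$, possibly with parallel edges;
- a map $h$ from $H$ to $D$ that sends edges to edges;
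- vertices $v_0,\dots,v_m$ of $H$, not necessarily distinct, with $h(v_i)=u_i$.

An *$i$-walk* of $H$ is a walk with at least one edge whose interior is mapped into $Z_i$. We require an $i$-walk from $v_{i-1}$ to $v_i$ for each $i$. The *cost* of the witness is the number of edges of $H$ mapped to locked edges.

If the skeleton is safe, the images of these $m$ walks concatenate to a good walk. So the cost is at least $\mathrm{opt}$.

**Lemma 6.** *If $\mathrm{opt}<\infty$, some safe skeleton has a witness of cost at most $\rho\cdot\mathrm{opt}$ that has a path decomposition with bags of size at most $(m+1)^2+1$.*

*Proof.* Take the walk $W$ and the sections from Lemma 5. Its *key positions* are:

- its two ends;
- one position satisfying the $\beta$ of each sometime constraint;
- all opening and closing positions;
- the first and last position satisfying each at-most-once formula, if there are any.

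List them as $p_0<\dots<p_m$, so that $m\le2d+1$. Let $u_i$ be the state at $p_i$, and put $Z_i=B_i\cap R_i\cap C_i$, where:

- $B_i$ requires $\neg\alpha$ for every precedence whose $\beta$ holds at no position $\le p_{i-1}$;
- $R_i$ requires $\neg\alpha$ for every response whose $\beta$ holds at no position $\ge p_i$;
- $C_i$ requires, for each at-most-once constraint, $\gamma$ if both $u_{i-1}$ and $u_i$ satisfy $\gamma$, and $\neg\gamma$ otherwise.

Since $W$ is good and has no key position strictly between $p_{i-1}$ and $p_i$, all its states there lie in $Z_i$.

*The skeleton is safe.* Take any sequence in $u_0Z_1^*\cdots Z_m^*u_m$. The $u_i$ satisfy the sometime constraints. For a precedence, consider the key state at which its $\beta$ first holds in $W$. All earlier $u_i$ and $Z_i$ exclude $\alpha$, so the precedence holds. If $\beta$ never holds in $W$, all $u_i$ and $Z_i$ exclude $\alpha$. Responses are symmetric. For an at-most-once constraint, the $u_i$ satisfying $\gamma$ are consecutive. The sets between them require $\gamma$, and all other sets forbid it.

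*Rerouting a section.* In a section $S$, mark both ends and all key positions. This marks at most $m+1$ positions. The unmarked positions form at most $m$ maximal subwalks, which we call *legs*. Each leg lies between some $p_{i-1}$ and $p_i$, and hence inside $Z_i$.

The sets $B_i$ increase with $i$, and $B_i\ne B_{i+1}$ only if $p_i$ is opening. The sets $R_i$ decrease with $i$, and $R_i\ne R_{i+1}$ only if $p_i$ is closing. As $S$ is monotone, one of the two is the same for all its legs. The sets $B_i\cap R_i$ of these legs therefore form a chain. Any two sets $C_i$ are equal or disjoint, so the sets $Z_i$ of the legs form a laminar family.

Apply Lemma 4 in the graph formed by the edges of $S$, and replace each leg by the resulting path with the same endpoints. Let $H_S$ be the graph of the rerouted section. It uses only edges of $S$, and each of its edges outside the new paths has a marked state as an endpoint. Adding the marked states to every bag gives a path decomposition of $H_S$ with bags of size at most $m(m+1)+1+(m+1)=(m+1)^2+1$. If there are no legs, one bag suffices.

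*Assembling the witness.* Take disjoint copies of the graphs $H_S$, and identify the end of each section with the start of the next. Call the result $H$, and let $h$ send each copy of a state to that state. If $W$ has no edges, $H$ is a single vertex.

The rerouted sections concatenate to a walk of $H$. Let $v_i$ be its vertex at the $i$-th key position. Strictly between $v_{i-1}$ and $v_i$, this walk visits only rerouted legs and section ends, all mapped into $Z_i$. So $H$ is a witness.

Both ends of a section lie in all its bags, so the path decompositions concatenate to one of $H$. By Lemma 5, each locked edge of $W$ has at most $\rho$ copies in $H$, and no other locked edge has any. ∎

Algorithm 1 builds a witness nondeterministically while storing only a small set of *active* vertices.

> **Algorithm 1: Approximation for trajectory specifications**
>
> **Require:** $P$, $\psi$, $K\ge0$
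>
> 1. **Guess** a skeleton, and **reject** unless it is safe.
> 2. **Guess** active vertices $v_0,\dots,v_m$, not necessarily distinct, with $h(v_i)=u_i$.
> 3. Set $\mathit{cost}\gets0$ and $T_i\gets\emptyset$ for $1\le i\le m$.
> 4. **While** $(v_{i-1},v_i)\notin T_i$ for some $i$, **guess** one of the following moves:
>    - If fewer than $(m+2)^2$ vertices are active, create an active vertex and guess its image in $D$.
>    - Deactivate a vertex other than $v_0,\dots,v_m$, and remove the pairs containing it from every $T_i$.
>    - Add an edge between active vertices $v,v'$ such that $(h(v),h(v'))$ is an edge of $D$. If that edge is locked, increment $\mathit{cost}$, and **reject** if $\mathit{cost}>K$. Insert $(v,v')$ into every $T_i$, and close $T_i$ under composition through active vertices mapped into $Z_i$.
> 5. **Accept.**

**Theorem 4.** *There is a polynomial-space algorithm that has **ratio $\rho(b,r,c)$** on every trajectory specification, where the type $(b,r,c)$ is part of the input. It can also print a set of edits achieving this ratio.*

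*Proof.* At all times, $T_i$ is the set of pairs of active vertices joined by an $i$-walk in the graph built so far. Creating or deactivating a vertex preserves this property. After an edge is added, any $i$-walk between active vertices splits into uses of the new edge and old $i$-walks. The splitting vertices are active and mapped into $Z_i$, so the closure step restores the property.

An accepting computation therefore builds a witness of cost at most $K$ for a safe skeleton, and so $\mathrm{opt}\le K$.

Conversely, suppose $K\ge\rho\cdot\mathrm{opt}$. The algorithm can build the witness of Lemma 6 bag by bag, adding each edge once. Only the current bag and $v_0,\dots,v_m$ need to be active, which is at most $(m+1)^2+1+(m+1)\le(m+2)^2$ vertices. So some computation accepts.

The algorithm stores the skeleton, the counter, the images of $O(d^2)$ vertices and $m$ relations on those vertices. By Savitch's theorem, acceptance is decidable in polynomial space. Since $D$ has at most $4^{|F|}$ edges, we return the least accepted $K\le\rho\cdot4^{|F|}$, or $\infty$ if there is none.

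Savitch's recursion can also list the steps of an accepting computation in polynomial working space. For each locked edge added, we print the corresponding edit from Lemma 1. ∎

The two bounds also settle the exact problem for every type.

**Corollary 1.** *Let plans revisit states and let the budget be in binary. On trajectory specifications of type $(b,r,c)$, the problem $\mathrm{CSEP}_\exists(C_{act})$ is **PSPACE-complete** if $b=0$ or $r=0$, and **NEXP-complete** otherwise. It is NEXP-complete for arbitrary LTL$_f$ formulas.*

*Proof.* If $b=0$ or $r=0$, then $\rho=1$ and Theorem 4 gives membership in PSPACE. Hardness follows from plan existence (Bylander 1994), using $K=0$ and trivially true constraints.

Otherwise, Theorem 1 gives NEXP-hardness. For any formula, the proof of Theorem 3 shows that a shortest optimal walk has at most exponential length. It can be guessed and checked in exponential time. ∎

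## 7 Discussion

Among trajectory constraints, the difficulty comes from combining restrictions that are lifted over time with restrictions that take effect over time. Either kind alone produces nested regions, and an optimal scenario can then be found in polynomial space. One constraint of each kind already costs a factor 2. Further precedences and responses cost nothing more, because a plan can go around a strongly connected region twice. At-most-once constraints obstruct this repetition. Each raises the threshold by 2, until the precedences or the responses run out.

Corollary 1 shows that Theorem 5 of Gigante et al. does not hold for arbitrary plans and binary budgets unless PSPACE = NEXP. Both qualifications matter. With a unary budget, one can guess the edits and test the edited problem in polynomial space. If loop-freeness is imposed as a requirement, one obtains a different problem, which neither their procedure nor ours addresses. Their procedure also gains a guarantee from our analysis: by Theorems 2 and 3, it is an optimal polynomial-space approximation for global specifications of every order, unless PSPACE = NEXP.

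## 8 Future work

Our thresholds are stated for classes of formulas. It would be interesting to compute the threshold of an individual LTL$_f$ pattern from its automaton, and to cover the metric constraints of PDDL3, whose deadlines are not preserved by our rerouting. On the practical side, Algorithm 1 keeps $O(d^2)$ states in memory. Reducing this number would make a compilation into classical planning more attractive.
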